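# Self-Validating Data-Driven Model Reduction for Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced-order model for a Bayesian inverse problem should be accurate where the posterior is concentrated, but the posterior is available only through the reduced-order model. Adaptive methods therefore train and test the model on samples from its own approximate posterior. We show that a model can pass this test while its posterior is almost singular to the true one, even if the likelihood is tempered. We then prove that the test becomes valid when artificial noise is used to split the data into independent pieces, which are assimilated one at a time. The resulting algorithm has two properties. First, its total variation error, averaged over the data, is at most a prescribed $\epsilon$ for every prior and every forward model. All constants are absolute, and no error estimator is needed. Second, the number of snapshots is bounded by the linear widths of the *exact* posteriors at logarithmically many noise levels. On an explicit family of problems this number is optimal up to a doubly logarithmic factor, and exponentially smaller than that of any offline construction.

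**Keywords:** model reduction; inverse problem; adaptive surrogate; data splitting; stopping rule

## 1. Introduction and motivation

Sampling the posterior distribution of an inverse problem takes many evaluations of the forward model. When each evaluation requires solving a partial differential equation, the model is usually replaced by a surrogate. Informative data confine the posterior to a small part of the parameter space, so a surrogate that is accurate over the whole prior can be far more expensive than necessary.

Cui, Marzouk and Willcox [1] proposed to build a reduced basis during posterior exploration. Their method adds a snapshot whenever the error at a sample exceeds a threshold, and stops when additions have become rare. Their error bound involves the mass, under the exact posterior, of the set where the reduced-order model is inaccurate. They note that this mass cannot be checked, justify the stopping rule heuristically, and show by experiment that the basis is small. Other posterior-oriented constructions, often combined with likelihood tempering, appear in [2, 3, 4] and in the review [5].

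Such methods face a circularity. A surrogate that wrongly assigns low likelihood to a region receives no samples there, so its mistake is never discovered. Existing theory does not remove this difficulty in general. Stability bounds measure the surrogate error under the prior [6] or under the unknown exact posterior [7], with constants that depend on the model evidence. The authors of [7] point out the circularity explicitly. Continual refinement gives asymptotic exactness [8, 9] under regularity and ergodicity assumptions. The budget-dependent bounds of [10] concern a design based on a Gaussian process surrogate.

We remove the circularity by changing the order in which information is used. The observation is split into conditionally independent pieces, and the reduced-order model applied to each piece is fixed before that piece is seen. This leads to three results.

1. **A model may be validated on its own posterior.** The expected total variation error is at most $\tau+2b$. Here $\tau$ is the error of the reduced-order models outside their exceptional sets and $b$ is the mass of those sets, both measured under the *approximate* posteriors (Theorem 4). The stopping rule of [1] then becomes rigorous (Theorem 6). The bound does not depend on the dimensions, the evidence or the number of modes, and it assumes no smoothness. It fails if splitting is replaced by tempering (Proposition 12).

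2. **The cost is determined by the exact posteriors.** Starting from an empty basis, the algorithm takes $O(\sum_{j\le J} n_j+J+\log(1/\epsilon))$ snapshots with high probability (Theorem 10). The number of stages $J$ is logarithmic in the signal-to-noise ratio and in $1/\epsilon$. The number $n_j$ is the dimension of the best subspace that could be chosen with full knowledge of the exact posterior at the $j$th noise level.

3. **This cost is nearly optimal.** There are problems with all $n_j\le n+1$ on which every algorithm needs $\Omega(nD)$ full solves, and every offline algorithm needs $\Omega(n^D/D)$. Here $D$ is of order $J/(\log (J/\epsilon)+\log\log n)$ (Theorem 13).

Several of our tools are known. Gaussian data splitting is used in selective inference [11, 12] and underlies stochastic localization [13]. The closest use is by Xun, Gupta and Price [14], who anneal through noised measurements and bound the total variation error on average over the data. They treat a known linear forward model and a fixed, inexact score of a globally or locally log-concave prior. In our setting the forward model is arbitrary, and its approximation is learned from the data being analyzed. Our change of measure is a discrete Girsanov argument, in the spirit of the simulation lemma [15]. The selection of a random iterate comes from online-to-batch conversion [16], and Lemma 9 adapts the determinant argument of [17].

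Section 2 formulates the problem and describes the splitting. Section 3 presents the algorithm. Section 4 analyzes its accuracy, and Section 5 its cost. Section 6 contains the counterexample and the lower bounds, and Section 7 concludes.

## 2. Posterior formulation and data splitting

This section states our assumptions and shows how one observation can be turned into several.

### 2.1. Posterior and reduced-order model

Let the parameter $x$ have prior $\pi_0$ on a standard Borel space $\mathbb X$, which may be infinite-dimensional. The discretized state $u(x)$ lies in a finite-dimensional Hilbert space $\mathbb U$, whose dimension enters none of our bounds. Computing $u(x)$ is a *full solve*. The forward model is $F(x)=C(u(x),x)\in\mathbb R^k$. After whitening the Gaussian noise, the data and the posterior are

$$
d=F(x)+e,\quad e\sim\mathcal N(0,I),\qquad \pi(dx)\propto \exp\!\big(-\tfrac12\|d-F(x)\|^2\big)\,\pi_0(dx). \tag{1}
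$$

Unless stated otherwise, probabilities refer to $x\sim\pi_0$, data from (1), and the randomness of the algorithm. All maps are measurable. We write $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

A subspace $V\subseteq\mathbb U$ defines a reduced state $u_V(x)\in V$, a reduced-order model $F_V(x)=C(u_V(x),x)$, and an error indicator $\eta_V(x)$.

**Assumption 1.** For all $x$ and $V$:

(a) $\|F(x)-F_V(x)\|\le\eta_V(x)$;

(b) $\operatorname{dist}(u(x),V)\le\eta_V(x)\le\kappa\operatorname{dist}(u(x),V)$ and $\|u(x)\|\le R$, for constants $\kappa\ge1$ and $R$.

Part (a) can always be met by using the true error as the indicator, at the price of one full solve per evaluation. Part (b) is used only for termination and cost.

For a standard example, scale the norm of $\mathbb U$ so that $C(\cdot,x)$ is 1-Lipschitz. Then $R$ plays the role of a signal-to-noise ratio. Suppose that the operator in the state equation is $c_0$-strongly monotone and $c_1$-Lipschitz, uniformly in $x$, and let $u_V$ be the Galerkin solution. By Céa's lemma, the true state error $\|u-u_V\|$ is an admissible indicator with $\kappa=c_1/c_0$. The residual norm divided by $c_0$ is admissible with $\kappa=(c_1/c_0)^2$, and it requires no full solve.

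### 2.2. Splitting the data

Let $w_1,\dots,w_J$ be positive weights with sum one. Draw independent $\zeta_j\sim\mathcal N(0,I/w_j)$ and set

$$
d_j=d+\zeta_j-\sum_{i=1}^J w_i\zeta_i. \tag{2}
$$

**Lemma 2.** *Given $x$, the $d_j$ are independent with laws $\mathcal N(F(x),I/w_j)$. The conditional law of $x$ given $d_1,\dots,d_J$ is $\pi$.*

*Proof.* Given $x$, the vectors $d_j-F(x)$ are centered and jointly Gaussian. The covariance of the $j$th and the $l$th is $(1+\mathbf 1_{j=l}/w_j-1-1+1)I$. The pieces are functions of $d$ and of independent noise, and they determine $d=\sum_jw_jd_j$. They therefore give the same posterior as $d$. ∎

Let $\pi_j$ be the exact posterior given $d_1,\dots,d_j$, so that $\pi_J=\pi$. It is a posterior for the original problem with noise variance $1/(w_1+\dots+w_j)$.

## 3. Data-driven reduced-order model and split-data algorithm

This section defines the approximate posterior and the adaptive procedure that constructs it.

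### 3.1. Posterior approximation

Each piece of data receives its own reduced-order model $F_j$. Starting from $\hat\pi_0=\pi_0$, define

$$
\hat\pi_j(dx)\propto\exp\!\big(-\tfrac{w_j}{2}\|d_j-F_j(x)\|^2\big)\,\hat\pi_{j-1}(dx). \tag{3}
$$

Evaluating this density involves no full solve. The early, coarse models rule out distant parameters, and the later models need to be accurate only on what remains.

For a tolerance $\tau>0$, we use the weights and thresholds

$$
w_1=2^{1-J},\qquad w_j=2^{j-1-J}\quad(j\ge2),\qquad \epsilon_j=\frac{\tau}{\sqrt{Jw_j}}. \tag{4}
$$

Thus $\sum_jw_j\epsilon_j^2=\tau^2$. For $j\ge2$ we have $w_1+\dots+w_{j-1}=w_j$ and $\epsilon_{j-1}\le\sqrt2\,\epsilon_j$.

### 3.2. The algorithm

**Algorithm 1 (split-data algorithm).** *Input:* the data $d$, the tolerance $\tau$, and positive integers $J$ and $N$.

1. Split $d$ by (2). Set $V=\{0\}$, $\hat\pi_0=\pi_0$ and $\Omega_0=\mathbb X$.
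2. **For** $j=1,\dots,J$:
3. &emsp;Set $t=0$ and $m=0$.
4. &emsp;**While** $t<N(m+1)$:
5. &emsp;&emsp;Increase $t$ by one, record $U_t=V$, and draw a fresh sample $x_t\sim\hat\pi_{j-1}$.
6. &emsp;&emsp;**If** $x_t\in\Omega_{j-1}$ and $\eta_V(x_t)>\epsilon_j$, replace $V$ by $V+\operatorname{span}\{u(x_t)\}$ and increase $m$ by one.
7. &emsp;Draw $i$ uniformly from $\{1,\dots,t\}$. Set $V_j=U_i$ and $F_j=F_{V_j}$.
8. &emsp;Set $\Omega_j=\{x\in\Omega_{j-1}:\eta_{V_j}(x)\le\epsilon_j\}$.
9. &emsp;Define $\hat\pi_j$ by (3).
10. **Return** $\hat\pi_J$.

Line 4 is the finite adaptation criterion of [1], with the count of enrichments increased by one. A stage ends when the average number of samples per enrichment reaches $N$. Line 6 ignores parameters at which an earlier model has already failed. Their mass is accounted for once, and no snapshots are spent on them. Line 7 avoids any assumption that enrichment decreases the error pointwise. The piece $d_j$ is first used in Line 9, after $F_j$ has been fixed.

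Under Assumption 1(b), each enrichment increases $\dim V$, so the algorithm terminates. Let $K$ be the total number of enrichments. The algorithm draws exactly $N(K+J)$ samples. It makes $K$ full solves with a residual indicator, and at most $N(K+J)$ if the indicator is the true error.

For a target accuracy $0<\epsilon\le1/10$, the *standard parameters* are

$$
\tau=\epsilon/2,\qquad N=\lceil12J/\epsilon\rceil,\qquad J\text{ such that }\epsilon_1\ge R. \tag{5}
$$

The smallest admissible $J$ is $O(\log(2+R/\epsilon))$.

## 4. Properties of the approximation

We first prove a bound that applies to surrogates of any kind. We then show that the stopping rule supplies its hypotheses.

**Definition 3.** Let $\omega$ be auxiliary randomness, independent of $(x,d_1,\dots,d_J)$. Maps $F_j:\mathbb X\to\mathbb R^k$ and sets $\mathbb X=\Omega_0\supseteq\dots\supseteq\Omega_J$ form a *predictable scheme* if $F_j$ and $\Omega_j$ depend only on $(\omega,d_1,\dots,d_{j-1})$.

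Let $P$ be the law of $(x,\omega,d_1,\dots,d_J)$. Let $Q$ be the law obtained by drawing $x$ and $\omega$ as under $P$, and then successively $d_j\sim\mathcal N(F_j(x),I/w_j)$.

Predictability makes $Q$ well defined. By Bayes' formula,

$$
\hat\pi_j\ \text{ is the conditional law of $x$ given }(\omega,d_1,\dots,d_j)\text{ under }Q. \tag{6}
$$

The approximate posteriors are thus exact posteriors of a second probability model, and it suffices to compare the two models.

**Theorem 4.** *Suppose that a predictable scheme satisfies*

$$
\sum_{j=1}^Jw_j\,\mathbb E_Q\!\int_{\Omega_j}\|F-F_j\|^2\,d\hat\pi_{j-1}\le\tau^2,
\qquad
\sum_{j=1}^J\mathbb E_Q\,\hat\pi_{j-1}(\Omega_{j-1}\setminus\Omega_j)\le b. \tag{7}
$$

*Then $d_{\rm TV}(P,Q)\le\tau/2+b$, and*

$$
\mathbb E_P\,d_{\rm TV}(\pi,\hat\pi_J)\le\tau+2b.
$$

*Proof.* Define

$$
\Delta_j=\sqrt{w_j}\,\big(F(x)-F_j(x)\big)\mathbf 1_{\Omega_j}(x),\qquad \xi_j=\sqrt{w_j}\,\big(d_j-F_j(x)\big),
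$$

$$
L_j=\exp\sum_{i\le j}\Big(\langle\Delta_i,\xi_i\rangle-\tfrac12\|\Delta_i\|^2\Big).
$$

Under $Q$, the vector $\xi_j$ is standard normal and independent of $(x,\omega,d_1,\dots,d_{j-1})$, which determines $\Delta_j$. Hence $L_j$ is a martingale with mean one, and $dQ'=L_J\,dQ$ defines a probability measure. Comparing Gaussian densities gives

$$
L_j=\frac{dP}{dQ}\Big|_{\sigma(x,\omega,d_1,\dots,d_j)}\qquad\text{on the event }\{x\in\Omega_j\}. \tag{8}
$$

By (6) and (7), we have $Q(x\notin\Omega_J)\le b$ and

$$
\mathrm{KL}(Q\,\|\,Q')=\tfrac12\,\mathbb E_Q\sum_j\|\Delta_j\|^2\le\tau^2/2.
$$

Pinsker's inequality gives $d_{\rm TV}(Q,Q')\le\tau/2$. Using (8),

$$
d_{\rm TV}(P,Q)=\mathbb E_Q\Big(1-\frac{dP}{dQ}\Big)_+\le Q(x\notin\Omega_J)+\mathbb E_Q(1-L_J)_+\le b+\tau/2.
$$

Let $P_h$ and $Q_h$ be the marginal laws of $h=(\omega,d_1,\dots,d_J)$. Lemma 2 and (6) give $P=P_h\otimes\pi$ and $Q=Q_h\otimes\hat\pi_J$. Therefore

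$$
\mathbb E_P\,d_{\rm TV}(\pi,\hat\pi_J)=d_{\rm TV}(P,\,P_h\otimes\hat\pi_J)\le d_{\rm TV}(P,Q)+d_{\rm TV}(Q_h,P_h)\le2\,d_{\rm TV}(P,Q).\qquad∎
$$

An algorithm does not need to simulate $Q$ in order to enforce (7). It is enough to control the $j$th terms for whatever earlier data it is given. The next result shows that the stopping rule does this.

**Proposition 5.** *Condition on everything used before stage $j$ of Algorithm 1. Then*

$$
\mathbb E\,\hat\pi_{j-1}(\Omega_{j-1}\setminus\Omega_j)\le3/N.
$$

*Proof.* Let

$$
p_t=\hat\pi_{j-1}\{x\in\Omega_{j-1}:\eta_{U_t}(x)>\epsilon_j\}.
$$

This is the conditional probability that sample $t$ causes an enrichment. Let $m_t$ be the number of enrichments among the first $t$ samples, and put $c=1-1/e$. Since $1-cp_t\le e^{-cp_t}$, the process

$$
Z_t=\exp\Big(c\sum_{i\le t}p_i-m_t\Big)
$$

is a nonnegative supermartingale. The stage ends at a stopping time $T=N(m_T+1)$, and $\mathbb EZ_T\le1$. The inequality $\log z\le z/e$ gives

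$$
\frac1T\sum_{i\le T}p_i=\frac{m_T+\log Z_T}{cN(m_T+1)}\le\frac{1+Z_T/e}{cN}.
$$

The left side is the mean of $\hat\pi_{j-1}(\Omega_{j-1}\setminus\Omega_j)$ over the choice in Line 7. Finally, $(1+1/e)/c<3$. ∎

**Theorem 6.** *Suppose that Assumption 1(a) holds and that Algorithm 1 terminates almost surely. Then*

$$
\mathbb E\,d_{\rm TV}(\pi,\hat\pi_J)\le\tau+\frac{6J}{N}.
$$

*With the standard parameters, this is at most $\epsilon$, and $d_{\rm TV}(P,Q)\le\epsilon/2$.*

*Proof.* The algorithm is a predictable scheme, with $\omega$ consisting of the random numbers used in Lines 5 and 7. On $\Omega_j$ we have $\|F-F_j\|\le\epsilon_j$, which gives the first condition in (7). Under $Q$, the random numbers of stage $j$ are independent of the earlier ones and of $d_1,\dots,d_{j-1}$. Proposition 5 therefore gives the second condition with $b=3J/N$. ∎

The proof never uses the form of the update in Line 6. Theorem 6 therefore also holds for polynomial, Gaussian process and neural network surrogates, retrained in any way that does not use $d_j,\dots,d_J$ during stage $j$.

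Exact sampling is not essential either. If each sample has conditional law within total variation distance $\varsigma$ of $\hat\pi_{j-1}$, its enrichment probability differs from $p_t$ by at most $\varsigma$. The bound then increases by at most $2J\varsigma$.

We next replace the average over the prior by a statement about each fixed signal.

**Theorem 7.** *Under the assumptions of Theorem 6, let $d\sim\mathcal N(f^\dagger,I)$ for a fixed $f^\dagger\in\mathbb R^k$. Put $\mu^\dagger=\pi_0\{\|F(x)-f^\dagger\|\le1\}$. For $\tau^2\le\theta\le1$,*

$$
\mathbb P_{f^\dagger}\big(d_{\rm TV}(\pi,\hat\pi_J)>4\theta\big)\le4\sqrt{\frac{\psi}{\theta\mu^\dagger}},
\qquad
\psi=\frac{9J}{N}+2e^{-\theta^2/(8\tau^2)}.
$$

*Proof.* We first work under $P$. We have $\|\Delta_j\|^2\le\tau^2/J$. The vectors $\xi_j$ are conditionally standard normal under $Q$, and the vectors $\xi_j-\Delta_j$ are so under $Q'$. Under either law, $\log L_J$ is therefore within $\tau^2/2\le\theta/2$ of a sub-Gaussian martingale with variance proxy $\tau^2$. Thus $|\log L_J|>\theta$ has probability at most $2e^{-\theta^2/(8\tau^2)}$ under both.

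Let $E=\{x\in\Omega_J,\ |\log L_J|\le\theta\}$. Then $Q(E^c)\le\psi$. By (8),

$$
P(E^c)=Q'(E^c)\le Q'(|\log L_J|>\theta)+e^\theta Q(x\notin\Omega_J)\le\psi.
$$

Fix $h$, and let $E_h\subseteq\mathbb X$ be the corresponding section of $E$. On $E_h$, the density $d\hat\pi_J/d\pi$ is proportional to $1/L_J$. After both measures are conditioned on $E_h$, their density ratio is thus at least $e^{-2\theta}$. It follows that

$$
d_{\rm TV}(\pi,\hat\pi_J)\le\pi(E_h^c)+2\theta+\hat\pi_J(E_h^c).
$$

Markov's inequality gives $P(\pi(E_h^c)>\theta)\le\psi/\theta$, and

$$
P\big(\hat\pi_J(E_h^c)>\theta\big)\le P(E^c)+e^\theta Q\big(\hat\pi_J(E_h^c)>\theta\big)\le\psi+e\psi/\theta.
$$

Hence $P(d_{\rm TV}(\pi,\hat\pi_J)>4\theta)\le5\psi/\theta$.

Let $\phi(d)\in[0,1]$ be the probability of this event given $d$. If $\|F(x)-f^\dagger\|\le1$, the likelihood ratio of $\mathcal N(f^\dagger,I)$ to $\mathcal N(F(x),I)$ has second moment at most $e$. The Cauchy–Schwarz inequality then gives $(\mathbb E_{f^\dagger}\phi)^2\le e\,\mathbb E_{F(x)}\phi$. Integrating over these $x$ yields $\mu^\dagger(\mathbb E_{f^\dagger}\phi)^2\le5e\psi/\theta$, and $5e<16$. ∎

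For a fixed signal, the tolerance must therefore shrink only by a factor of order $\sqrt{\log(1/(\theta\mu^\dagger))}$. The number of validation samples grows like $1/\mu^\dagger$, which may be large. With a residual indicator, only the samples that cause an enrichment need a full solve.

## 5. The number of full model evaluations

We now compare the basis built by Algorithm 1 with the best subspaces for the exact posteriors.

**Definition 8.** For a probability measure $\nu$ on $\mathbb X$ and $\rho,\delta>0$, the *width* $n(\nu;\rho,\delta)$ is the least dimension of a subspace $W\subseteq\mathbb U$ such that

$$
\nu\{x:\operatorname{dist}(u(x),W)\ge\rho\}<\delta.
$$

The subspace $W$ need not be spanned by snapshots. By Markov's inequality, the width is at most the number of modes after which the proper orthogonal decomposition of $u$ under $\nu$ has remaining energy below $\delta\rho^2$.

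**Lemma 9.** *Let $\dim W\le n$. Suppose that $v_1,\dots,v_m$ satisfy*

$$
\|v_i\|^2\le2\kappa^2,\qquad\operatorname{dist}(v_i,W)\le\tfrac12,\qquad\operatorname{dist}\big(v_i,\operatorname{span}\{v_1,\dots,v_{i-1}\}\big)>1.
$$

*Then $m\le n\log_2(8\kappa^2)$.*

*Proof.* If $n=0$, no such vector exists. If $m\le n$, there is nothing to prove. Assume $m>n\ge1$.

The determinant of the Gram matrix is the product of the squared successive distances, so it exceeds one. Its $n$ largest eigenvalues have sum at most $2\kappa^2m$. By the Eckart–Young theorem, the others have sum at most $m/4$. The arithmetic–geometric mean inequality gives

$$
1<\Big(\frac{2\kappa^2m}{n}\Big)^n\Big(\frac{m}{4(m-n)}\Big)^{m-n}\le(8\kappa^2)^n\,2^{-m}.
$$

The last step uses the entropy bound $(m/n)^n(m/(m-n))^{m-n}\le2^m$. ∎

**Theorem 10.** *Let Assumption 1 hold, and use the standard parameters. Put*

$$
\delta=\Big(\frac{\epsilon}{8NJ}\Big)^2,\qquad n_j=n\Big(\pi_{j-1};\frac{\epsilon_j}{2\kappa},\delta\Big).
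$$

*Then, with probability at least $1-3\epsilon$,*

$$
K\le2\log_2(8\kappa^2)\sum_{j=1}^Jn_j+J+2\log_2(1/\epsilon). \tag{9}
$$

The level $\delta$ is of order $(\epsilon/J)^4$. Thus the widths disregard sets of parameters whose mass is polynomially small in $\epsilon/J$, however small the evidence is.

*Proof.* Let $W_j$ attain $n_j$. The admissible subspaces of each dimension form an open set, so $W_j$ can be chosen measurably from a fixed countable dense family. It depends only on $d_1,\dots,d_{j-1}$. Define

$$
S_j=\{x:\operatorname{dist}(u(x),W_j)\ge\epsilon_j/(2\kappa)\}.
$$

We count the enrichments of stage $j$ separately outside and inside $S_j$.

*Enrichments outside $S_j$.* Let $\Pi$ be the orthogonal projection onto the complement of the space held at the start of stage $j$. For the successive enrichment points $x\notin S_j$ of that stage, consider the vectors $v=(\kappa/\epsilon_j)\Pi u(x)$.

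If $j\ge2$, then $x\in\Omega_{j-1}$ implies

$$
\|\Pi u(x)\|\le\operatorname{dist}(u(x),V_{j-1})\le\epsilon_{j-1}\le\sqrt2\,\epsilon_j.
$$

If $j=1$, then $\|\Pi u(x)\|\le R\le\epsilon_1$. In both cases $\|v\|^2\le2\kappa^2$. Since $x\notin S_j$, the vector $v$ lies within $1/2$ of $\Pi W_j$.

By Line 6 and Assumption 1(b), the distance from $u(x)$ to the current space exceeds $\epsilon_j/\kappa$. That space contains the initial space and all earlier snapshots. Hence $v$ is at distance more than one from the span of its predecessors. Lemma 9 bounds the number of these enrichments by $n_j\log_2(8\kappa^2)$.

*The approximate mass of $S_j$.* Put $\chi_j=\hat\pi_{j-1}(\Omega_{j-1}\cap S_j)$. Because $\sum_i\|\Delta_i\|^2\le\tau^2$, we have $\mathbb E_QL_{j-1}^{-1}\le e^{\tau^2}\le4$. By (6), the Cauchy–Schwarz inequality and (8),

$$
\mathbb E_Q\chi_j=Q(x\in\Omega_{j-1}\cap S_j)
\le2\Big(\mathbb E_Q\big[L_{j-1}\mathbf 1_{\Omega_{j-1}\cap S_j}(x)\big]\Big)^{1/2}
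\le2\,P(x\in S_j)^{1/2}.
$$

Moreover, $P(x\in S_j)=\mathbb E_P\,\pi_{j-1}(S_j)\le\delta$. Markov's inequality and a union bound give

$$
Q\Big(\max_j\chi_j>\frac1{4N}\Big)\le8NJ\sqrt\delta=\epsilon. \tag{10}
$$

This step is the reason for the test $x_t\in\Omega_{j-1}$ in Line 6. Outside $\Omega_{j-1}$, identity (8) is unavailable, and the approximate posterior may have spurious modes of large width.

*Enrichments inside $S_j$.* Let $T_j$ be the number of samples in stage $j$. Let $K'$ count the samples that lie in the set $\Omega_{j-1}\cap S_j$ of their own stage. The number $\chi_j$ is fixed before stage $j$ begins, and each sample of that stage is counted with conditional probability $\chi_j$.

Since $1+\chi_j\le e^{\chi_j}$, the quantity $2^{K'}\exp(-\sum_jT_j\chi_j)$ is the terminal value of a nonnegative supermartingale that starts at one and is updated after each sample. With $Q$-probability at least $1-\epsilon$, it is at most $1/\epsilon$. Combine this with (10) and $\sum_jT_j=N(K+J)$. With $Q$-probability at least $1-2\epsilon$,

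$$
K'\le\frac{K+J}{4\log2}+\log_2\frac1\epsilon\le\frac{K+J}{2}+\log_2\frac1\epsilon.
$$

The first part of the proof gives $K\le\log_2(8\kappa^2)\sum_jn_j+K'$. Rearranging yields (9) with $Q$-probability at least $1-2\epsilon$. Finally, $d_{\rm TV}(P,Q)\le\epsilon/2$ by Theorem 6. ∎

The following consequence shows how informative data lower the cost, even for models with very little regularity.

**Corollary 11.** *Let $\pi_0$ be uniform on $[0,1]^p$. For a noise level $\sigma\le1$, let $u=u^\circ/\sigma$ and $F=F^\circ/\sigma$, where $u^\circ$ and $F^\circ$ are fixed Lipschitz maps. Let Assumption 1 hold with fixed $\kappa$ and with $R=\max(1,\sup\|u^\circ\|)/\sigma$. Suppose that, for some $r\in[0,p]$,*

$$
\pi_0\{\|F^\circ(x)-z\|\le\rho\}\le C_0\rho^r\qquad\text{for all }z\text{ and }\rho>0.
$$

*With the standard parameters and probability at least $1-4\epsilon$,*

$$
K\le C\,\sigma^{r-p}\,\epsilon^{-p}J^{1+p/2}\log^{r/2}(J/\epsilon),
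$$

*where $C$ does not depend on $\sigma$, $\epsilon$ or $J$.*

*Proof.* Put $\sigma_j=\sigma/\sqrt{w_j}\ge\sigma$. Partition $[0,1]^p$ into equal cubes with side comparable to $\min(1,\sigma_j)\epsilon/\sqrt J$, small enough that $u$ varies by less than $\epsilon_j/(2\kappa)$ on each cube. If $\sigma_j\ge1$, which includes $j=1$, one state from each cube gives $n_j\le C(\sqrt J/\epsilon)^p$.

For $j\ge2$, the vector $z_j=\sigma\sum_{i<j}w_id_i/w_j$ equals $F^\circ(x)$ plus $\mathcal N(0,\sigma_j^2I)$ noise. Let $\Gamma=\sqrt k+\sqrt{2\log(J/(\epsilon\delta))}$. Gaussian concentration gives $P(\|F^\circ(x)-z_j\|>\Gamma\sigma_j)\le\epsilon\delta/J$. By Markov's inequality, with probability at least $1-\epsilon$, each of these $\pi_{j-1}$ gives mass more than $1-\delta$ to the set $\{\|F^\circ-z_j\|\le\Gamma\sigma_j\}$.

The cubes meeting this set lie in $\{\|F^\circ-z_j\|\le C\Gamma\sigma_j\}$, which has volume at most $C(\Gamma\sigma_j)^r$. For $\sigma_j<1$, we obtain $n_j\le C\Gamma^r\sigma_j^{r-p}(\sqrt J/\epsilon)^p$. Now apply Theorem 10. ∎

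If $F^\circ$ has a Lipschitz inverse, then $r=p$, and the number of snapshots is polylogarithmic in $1/\sigma$. The same covering applied to the prior uses at least of order $\sigma^{-p}$ cubes.

## 6. Examples and discussion

Two examples show that tempering cannot replace the splitting, and that the cost bound cannot be substantially improved.

### 6.1. Comparison with likelihood tempering

Replacing every $d_j$ by $d$ turns Algorithm 1 into a tempering method. The thresholds and the validation rule are unchanged, but the scheme is no longer predictable. Our example uses the fact that tempering can severely distort the weights of modes [18].

**Proposition 12.** *Fix $\epsilon$. There is a sequence of problems, satisfying Assumption 1 with $\kappa=1$, with the following property. Run the tempered algorithm with the standard parameters and minimal $J$, on data drawn from the model. Then the probability of any enrichment tends to zero, and $d_{\rm TV}(\pi,\hat\pi_J)\to1$ in probability.*

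*Proof.* Let $x=(a,z)$, where $a\in\{0,1\}$ has prior odds $k:1$ in favor of $a=1$, and $z\sim\mathcal N(0,I_k)$ is independent of $a$. Put $\gamma=k^{-2/3}$ and $R=k^{1/12}$, and define

$$
u(x)=aR\in\mathbb R,\qquad C(u,x)=(a\sqrt\gamma\,z,\ aR-u)\in\mathbb R^{k+1}.
$$

Then $F(x)=(a\sqrt\gamma\,z,0)$. For $V=\{0\}$ we have $F_V(x)=(a\sqrt\gamma\,z,aR)$ and $\eta_V(x)=aR$. For $V=\mathbb R$ the model is exact and $\eta_V=0$.

Write $d=(d',d'')$. With probability tending to one as $k\to\infty$, we have $|\|d'\|^2-k|\le k^{3/5}$ and $|d''|\le R/4$. Assume both. At inverse temperature $\beta$, integration over $z$ shows that $d'$ contributes

$$
\ell(\beta)=-\frac k2\log(1+\beta\gamma)+\frac{\beta^2\gamma\|d'\|^2}{2(1+\beta\gamma)}
\le-\frac{\beta\gamma\,(k-\beta\|d'\|^2)}{2(1+\beta\gamma)}
$$

to the log-odds of $a=1$. For large $k$ and $\beta\le1/2$, this gives $\ell(\beta)\le-\beta k^{1/3}/6$. Expanding the exact expression gives $\ell(1)=O(k\gamma^2+\gamma k^{3/5})\to0$.

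The exact posterior odds are $ke^{\ell(1)}$, so $\pi(a=1)\to1$. Under the reduced-order model with $V=\{0\}$, the tempered odds are at most

$$
k\exp\big(\ell(\beta)-\beta R^2/4\big). \tag{11}
$$

Stage 1 causes no enrichment, because $\epsilon_1\ge R$. Until the first enrichment, stage $j\ge2$ samples at $\beta=w_j\le1/2$. An enrichment requires both $a=1$ and $R>\epsilon_j$. The latter means $\beta>\tau^2/(JR^2)$, in which case (11) is at most $k\exp(-\tau^2k^{1/6}/(6J))$.

Since $J=O(\log k)$ and $NJ=O(\log^2k)$, the probability of any enrichment tends to zero. At $\beta=1$, the bound (11) also tends to zero. Hence $\hat\pi_J(a=1)\to0$. ∎

In this example the reduced-order model is exact on a set of final approximate posterior mass $1-O(ke^{-k^{1/6}/4})$. A final check against the full model, using polynomially many samples from that posterior, would therefore pass as well. On the same problems, Algorithm 1 has expected error at most $\epsilon$.

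### 6.2. Comparison with other algorithms and with offline model reduction

Fix $n\ge3$, $\epsilon\le1/10$ and $J$. Take $\tau$ and $N$ from (5) and $\delta$ from Theorem 10, and put

$$
\delta_0=\frac{\epsilon\delta}{J},\qquad\Gamma=2\sqrt{\log\frac{nJ}{\delta_0}},\qquad B=\frac{64\,\Gamma\sqrt J}{\tau},\qquad D=\Big\lfloor\frac{J}{2\log_2B}\Big\rfloor.
$$

Here $\log B$ is of order $\log(J/\epsilon)+\log\log n$. We assume that $J$ is large enough that $D\ge10$.

Let $\mathbb X=\{1,\dots,n\}^D$, with the uniform prior, be the set of leaves of a rooted tree. Assign orthonormal vectors $\mathbf e_\nu$ to the nodes other than the root, and define the source term

$$
q(x)=\sum_{l=1}^Dh_l\,\mathbf e_{x_1\dots x_l},\qquad h_l=\Gamma B^{D-l}.
$$

For an automorphism $g$ of the rooted tree, let $G\mathbf e_\nu=\mathbf e_{g(\nu)}$. The state $u=(v,v')$ and the forward model are given by

$$
v=q(x),\qquad v'-Gv=0,\qquad F(x)=v'=q(g(x)). \tag{12}
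$$

We consider algorithms that know everything except $g$, learn about $g$ through full solves at parameters of their choice, and have unlimited computation otherwise. Algorithm 1 is of this kind. Indeed, the operator in (12) maps a snapshot $u(x)$ to the known vector $(q(x),0)$, so Galerkin solutions and residuals can be computed from the snapshots.

Call an algorithm *accurate* if it returns a sample $\hat x$ whose conditional law given $d$ has expected total variation distance at most $1/2$ from the posterior, for every $g$.

**Theorem 13.** *The problems (12) have the following properties.*

(i) *For every $g$, Assumption 1 holds for the residual indicator, with $\kappa=16$ and $R=\epsilon_1$. With probability at least $1-\epsilon$, all the widths satisfy $n_j\le n+1$. Hence Algorithm 1 makes $O(nJ)$ full solves with probability at least $1-4\epsilon$.*

(ii) *An accurate algorithm with a budget of $M$ full solves has $M>D(n-1)/4$.*

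(iii) *If its solves are made before the data are seen, then $M\ge n^D/(4D)$.*

*Proof.* (i) The operator in (12) has coercivity constant $1/2$ and norm at most $2$, so we may take $\kappa=16$. The part of $u(x)$ on levels $l$ and beyond has norm at most $2h_l$. Since $B^D\le2^{J/2}$, we have $\|u(x)\|\le2h_1\le\epsilon_1$.

Suppose that $F(x)$ is observed with noise variance $1/w$, and let $l$ be the number of levels with $h_l\sqrt w\ge\Gamma$. Starting at the root, move $l$ times to the child with the largest observed coordinate. This recovers the first $l$ digits of $g(x)$, and so those of $x$ when $g$ is known, except with probability

$$
Dn\,e^{-\Gamma^2/4}\le\delta_0. \tag{13}
$$

Apply this with $w=w_j$. For $j\ge2$, the posterior $\pi_{j-1}$ has exactly this noise variance. For $j=1$ we have $l=0$, and nothing needs to be recovered. By Markov's inequality, with probability at least $1-\epsilon$, each $\pi_{j-1}$ gives mass more than $1-\delta$ to the leaves below its recovered node.

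On these leaves, the first $l$ levels of $u(x)$ form one fixed vector, and the next level lies in an $n$-dimensional space. Any remaining levels have norm at most

$$
2h_{l+2}<\frac{2\Gamma}{B\sqrt{w_j}}=\frac{\epsilon_j}{32}.
$$

Thus $n_j\le n+1$. Theorem 10 gives the cost, since $D\ge10$ implies $\log_2(1/\epsilon)\le J$.

(ii) Let $x^*$ be the true parameter. With $w=1$, the estimate (13) shows that a function $\tilde x$ of $(g,d)$ equals $x^*$ with probability at least $1-\delta_0$. Equivalently, $\mathbb E\,\pi(\{\tilde x\})\ge1-\delta_0$. An accurate algorithm therefore satisfies

$$
\mathbb P(\hat x=x^*)\ge\tfrac12-2\delta_0>\tfrac13. \tag{14}
$$

Now draw $g$ uniformly, by placing an independent uniform permutation of the children at each internal node. The leaf $z=g(x^*)$ is independent of $g$. Condition on $z$, the noise and the randomness of the algorithm. The task is to find $x^*=g^{-1}(z)$, and a solve at $x$ reveals only $g(x)$. Regard $\hat x$ as one further query, and then continue querying until $x^*$ is found.

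Let $Y_l$ be the number of wrong children of the node $x_1^*\dots x^*_{l-1}$ that are visited before the correct child. When a query first enters this node, its permutation is independent of everything revealed so far. Each visit to a new child reveals only the image of that child. The correct child thus remains uniform among the unvisited children until it is found. It follows that $Y_1,\dots,Y_D$ are independent and uniform on $\{0,\dots,n-1\}$.

A query leaves the path to $x^*$ at no more than one level. Hence at least $\sum_lY_l$ queries precede the first query equal to $x^*$. If $M\le D(n-1)/4$, Hoeffding's inequality gives

$$
\mathbb P(\hat x=x^*)\le\mathbb P\Big(\sum_lY_l\le\frac{D(n-1)}4\Big)\le e^{-D/8}<\tfrac13.
$$

This contradicts (14).

(iii) Again draw $g$ uniformly. The $M$ solves visit at most $MD+1$ nodes, counting the root, and they are independent of $z$. Partition the leaves into classes according to their deepest visited ancestor. The solves determine the image of each class under $g$. Given the solves and $z$, the leaf $x^*$ is uniform on its class.

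A class of size $s$ contains $x^*$ with probability $s/n^D$, and a guess then succeeds with probability at most $1/s$. Thus $\mathbb P(\hat x=x^*)\le(MD+1)/n^D$. Together with (14), this gives the claim. ∎

For fixed $\epsilon$, the gap between (i) and (ii) is $O(\log\log R+\log\log n)$. The final posterior in this example is almost a point mass, so a single basis vector represents it. The intermediate widths in Theorem 10 therefore cannot be replaced by the final one. They measure the cost of finding the posterior.

### 6.3. Remarks on the split-data algorithm

Our cost bounds count full solves. They do not bound the mixing time of a Markov chain for the approximate posteriors, and we report no numerical experiments. Theorems 6 and 10 concern data drawn from the Bayesian model. Theorem 7 extends the accuracy guarantee to individual signals, including signals outside the range of $F$ for which $\mu^\dagger>0$.

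If asymptotically exact samples are required, $\hat\pi_J$ can serve as an independence proposal for $\pi$. This corresponds to the full target algorithm of [1] with long subchains. The stationary rejection probability is

$$
d_{\rm TV}(\pi\otimes\hat\pi_J,\ \hat\pi_J\otimes\pi)\le2\,d_{\rm TV}(\pi,\hat\pi_J).
$$

The expected acceptance probability is therefore at least $1-2\epsilon$.

## 7. Conclusion

Testing a reduced-order model on its own posterior does not establish that this posterior is correct, with or without tempering. It does so, on average over the data and with absolute constants, when each model is fixed before the piece of data that it must explain is revealed. For Gaussian noise, this ordering can always be arranged by splitting the observation.

The enrichment and stopping rules of data-driven model reduction then give a prescribed accuracy from an empty initial basis. The number of snapshots is controlled by the widths of the exact posteriors along the way, and in the worst case no algorithm improves on this by more than a doubly logarithmic factor. The accuracy results apply unchanged to other kinds of surrogates. Cost bounds for those surrogates would require a counterpart of Lemma 9.
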